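\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{optimization}[1]{\begin{tcolorbox}[colback=white,colframe=black,arc=0mm,title={#1}]}{\end{tcolorbox}}
\newcommand{\one}{\mathbf 1^{\top}}
\newcommand{\xl}{\underline x}
\newcommand{\xu}{\overline x}
\newcommand{\Dl}{\underline D}
\newcommand{\Du}{\overline D}

\begin{document}

\title{The Exact Trade-Off Between Delivery Time and Optimality for Aggregated Frequency Response With First-Order Assets and Fixed Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Aggregated Response Unit (ARU) must follow a frequency-dependent power requirement within a deadline and at low cost. Xu, Wan, and Parisio cast this task as Frequency-Varying Optimization (FVO) and stated a convergence-time bound set by control gains. This paper determines the best deadline that any controller can guarantee when $n$ assets have power limits and first-order lags or ramp limits. Suppose the costs are strictly convex and independent of frequency, and the rate of change of frequency is unrestricted. We prove that delivery within time $T$ at an optimality gap of at most $\varepsilon$ can be sustained if and only if a convex program in $2n+1$ variables has value at most $\varepsilon$. Necessity holds even for controllers that know the future frequency. Sufficiency is attained by optimizing over tightened power limits and following the result with local relays started within those limits. For lagged assets, the least deadline at unrestricted cost solves one explicit scalar equation. For frequency-dependent costs, we find the least time for exact tracking of an optimal trajectory that the assets are able to follow. Finally, for lagged assets with fixed costs, a requirement that changes at rate at most $L$, and aggregate headroom $\tau L$, where $\tau$ is the largest lag, we obtain exact delivery through saturation within distance $\tau L$ of the optimum. This order cannot be improved in general.
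\end{abstract}

\begin{IEEEkeywords}
Frequency-varying optimization, delivery time, input constraints, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ow-inertia} power systems rely on frequency services with short deadlines. In Great Britain, the National Energy System Operator (NESO) allows 1~s for full delivery of Dynamic Containment and Dynamic Moderation, and 10~s for Dynamic Regulation \cite{xu,neso}. Several batteries may provide these services together as an Aggregated Response Unit (ARU). The required power is a function of grid frequency, and the ARU decides how to divide it.

Xu, Wan, and Parisio \cite{xu} formulated the least-cost division as Frequency-Varying Optimization (FVO). They posed two problems of Tracking of the Optimal Trajectory (TOT): TOT-1 for integrator assets, and TOT-2 for assets with a first-order lag and a bounded input. Their main results, \cite[Theorems 2 and 3]{xu}, state convergence within a time that depends only on the control parameters. Three questions remain:
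\begin{itemize}
\item A lagged asset with a bounded input cannot be made arbitrarily fast by raising gains. What is the shortest deadline that a given ARU can guarantee?
\item Cheap assets are dispatched toward their limits, where they are slowest. How much cost must be given up to meet a deadline?
\item The result for TOT-2 covers only instants at which the input and output of an asset are both interior or both on the boundary. What can be guaranteed while assets enter and leave saturation?
\end{itemize}

In time-varying optimization, prediction or feedforward terms give asymptotically exact tracking \cite{fazlyab,davydov}. Fixed-time designs for constrained problems appear in \cite{raveendran}, under strict complementarity, and in \cite{xugong}, between changes of the active set. These works place no actuator limit on the speed of the decision variable. In \cite{gadginmath}, a minimum recovery time is derived for a barrier-based controller with bounded inputs. On the power system side, \cite{muller1,muller2} compute robust reserve offers for constrained resources using affine policies, and \cite{zhu} gives convex inner approximations for dispatch with device dynamics. An exact description of fleet capability is known for discharging energy-limited devices \cite{evans}, where the limiting quantity is stored energy. We know of no earlier condition that is both necessary and sufficient for a deadline and a cost guarantee over all controllers.

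This paper gives such a condition, together with two complements:
\begin{itemize}
\item For frequency-independent costs and an unrestricted rate of change of frequency, Theorem~\ref{thm:main} identifies all achievable pairs of delivery time and optimality gap. A memoryless controller attains each pair, and knowledge of the future adds none. For lagged assets, Corollary~\ref{cor:tanh} reduces the least delivery time to a scalar equation.
\item For costs that may depend on frequency, Theorem~\ref{thm:exact} replaces the time bound of \cite{xu} by the least possible one, whenever the assets are able to follow the optimal trajectory. It needs neither smooth costs nor derivatives of frequency. It also shows that, for lagged assets, no finite bound exists if an optimal output both varies and touches a power limit.
\item For lagged assets with frequency-independent costs, a rate-limited requirement, and sufficient headroom, Theorem~\ref{thm:rate} gives exact delivery throughout saturation, with a tracking error of optimal order.
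\end{itemize}

Theorem~\ref{thm:main} rests on two observations. Averaging the response of any controller to an alternating signal yields two allocations, one for each extreme requirement, that can be reached from each other within the deadline. If the assets are then confined to the box spanned by these allocations, the loss in cost is largest at the extreme requirements. One test therefore decides every signal. The other tools are classical: multiplier descriptions of separable allocation problems \cite{patriksson}, relay control \cite{utkin,filippov}, and Smith's delayed-input compensation \cite{smith}. Square waves are also a familiar source of tracking lower bounds; see \cite{patel} for a recent use.

Section II describes the assets, and Section III states the problems. Section IV gives the algorithms and the main results. Section V evaluates them on the ARU of \cite{xu}. Conclusions and the remaining proofs are in Sections VI and VII.

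\section{Preliminaries}
\subsection{Notation, Terminology, and Basics}
The assets are indexed by $i\in\mathcal N=\{1,\dots,n\}$. Vector inequalities are componentwise, and $\one x=\sum_ix_i$. A box is a set $[\alpha,\beta]=\prod_i[\alpha_i,\beta_i]$ with $\alpha\le\beta$, and $\mathcal P_B$ is the projection onto a box or interval $B$. The output $x_i$ of asset $i$, measured from its baseline, lies in $\Omega_i=[\xl_i,\xu_i]$, where $\xl_i<\xu_i$. We put $\Omega=[\xl,\xu]$, $\Dl=\one\xl$, and $\Du=\one\xu$. All boxes below are subsets of $\Omega$.

The frequency deviation, written $\Delta\omega_0$ in \cite{xu}, is denoted by $\omega$ and is exogenous. A \emph{signal} is a Borel measurable map $\omega:[0,\infty)\to\mathcal W$, where $\mathcal W$ is a compact interval.

\subsection{Asset Dynamics}
\begin{definition}
A trajectory $x$ is admissible on an interval if it is locally absolutely continuous, takes values in $\Omega$, and satisfies
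\begin{equation}\label{speed}
-v_i^-(x_i)\le\dot x_i\le v_i^+(x_i)\quad\text{almost everywhere, for all }i\in\mathcal N.
\end{equation}
\end{definition}

\begin{assumption}\label{as:speed}
The speed limits $v_i^\pm:\Omega_i\to\mathbb R_{\ge0}$ are Lipschitz and concave, with $v_i^+>0$ on $[\xl_i,\xu_i)$ and $v_i^->0$ on $(\xl_i,\xu_i]$.
\end{assumption}

The \emph{ramp model} $\dot x_i=u_i$, $|u_i|\le R_i$, is that of TOT-1 with a bounded control, and has $v_i^\pm=R_i>0$. The \emph{lag model} of TOT-2 is
\begin{equation}\label{lag}
\tau_i\dot x_i=r_i-x_i,\qquad r_i\in\Omega_i,\quad\tau_i>0,
\end{equation}
and has $v_i^+(x_i)=(\xu_i-x_i)/\tau_i$ and $v_i^-(x_i)=(x_i-\xl_i)/\tau_i$. Assumption~\ref{as:speed} also covers mixed fleets and assets subject to both limits. We allow measurable $r_i$. The further requirement $\dot r_i=u_i$ of \cite{xu} is treated in Proposition~\ref{prop:cont}.

\begin{definition}
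For $a_i,b_i\in\Omega_i$, the travel time $\theta_i(a_i,b_i)\in[0,\infty]$ is $\int_{a_i}^{b_i}d\xi/v_i^+(\xi)$ if $a_i\le b_i$, and $\int_{b_i}^{a_i}d\xi/v_i^-(\xi)$ otherwise. Put $\theta(a,b)=\max_i\theta_i(a_i,b_i)$. The crossing time and the start-up time of $B=[\alpha,\beta]$ are
\begin{equation}
T_c(B)=\max\{\theta(\alpha,\beta),\theta(\beta,\alpha)\},\qquad
T_0(B)=\max\{\theta(\xl,\beta),\theta(\xu,\alpha)\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reach}
Let Assumption~\ref{as:speed} hold and let $T>0$. An admissible trajectory leads from $a$ to $b$ in time $T$ if and only if $\theta(a,b)\le T$. The set $\mathcal R_T=\{(a,b)\in\Omega\times\Omega:\theta(a,b)\le T\}$ is convex and compact.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

In the lag model, variation of constants and Lemma~\ref{lem:reach} give
\begin{equation}\label{lagreach}
\theta_i(a_i,b_i)\le T\iff b_i-q_ia_i\in(1-q_i)\Omega_i,\qquad q_i=e^{-T/\tau_i}.
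\end{equation}

Our algorithms follow a reference $z(t)$ with the relay
\begin{equation}\label{relay}
\dot x_i\in
\begin{cases}
\{v_i^+(x_i)\},&x_i<z_i(t),\\
[-v_i^-(x_i),\,v_i^+(x_i)],&x_i=z_i(t),\\
\{-v_i^-(x_i)\},&x_i>z_i(t).
\end{cases}
\end{equation}
In the lag model, this means $r_i=\xu_i$ below the reference and $r_i=\xl_i$ above it, with solutions in the sense of Filippov.

\begin{lemma}\label{lem:relay}
Let Assumption~\ref{as:speed} hold, and let $z$ be measurable with values in a box $B$. From each $x(0)\in\Omega$, (\ref{relay}) has a unique solution. It is admissible, and it stays in $B$ once it is there. Let $0\le s<t$ and suppose that either
\[
x(s)\in B\ \text{ and }\ t-s\ge T_c(B),\qquad\text{or}\qquad t-s\ge T_0(B).
\]
Let $\zeta$ be admissible on $[s,t]$ with values in $B$. If $\zeta\le z$ on $[s,t]$, then $\zeta(t)\le x(t)$. If $\zeta\ge z$ on $[s,t]$, then $\zeta(t)\ge x(t)$. In particular, $x(t)=z(t)$ if $z$ is admissible on $[s,t]$.
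\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\section{Frequency-Varying Optimization}
\subsection{Problem Setup}
The required quantity is $d(\omega)=h(\omega)c_{agg}$, where $h$ is a Lipschitz delivery curve and $c_{agg}$ is the contracted quantity. Write $d(\mathcal W)=[d_-,d_+]$. Asset $i$ has cost $f_i(x_i,\omega)$, and $F=\sum_if_i$. The following problem is that of \cite{xu}.

\begin{optimization}{Problem: FVO-1}
\[
\min_{x\in\Omega}\ F(x,\omega)\quad\text{s.t.}\quad\one x=d(\omega).
\]
\end{optimization}

\begin{assumption}\label{as:cost}
Each $f_i:\mathbb R\times\mathcal W\to\mathbb R$ is continuous, and strictly convex in $x_i$.
\end{assumption}
\begin{assumption}\label{as:slater}
$\Dl<d_-<d_+<\Du$.
\end{assumption}

Under these assumptions, Problem FVO-1 has a unique solution $X^\star(\omega)$, which is continuous in $\omega$ by Berge's maximum theorem. The optimal trajectory is $x^\star(t)=X^\star(\omega(t))$. Theorems~\ref{thm:main} and~\ref{thm:rate} use one more assumption, which holds in the case studies of \cite{xu}.

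\begin{assumption}\label{as:indep}
The costs $f_i$ do not depend on $\omega$.
\end{assumption}

Under Assumption~\ref{as:indep}, for $B=[\alpha,\beta]$ and $y\in[\one\alpha,\one\beta]$, let $X^B(y)$ minimize $F$ over $\{x\in B:\one x=y\}$, and let $V^B(y)$ be the minimum. Thus $X^\star(\omega)=X^\Omega(d(\omega))$. The cost of tightening the limits from $\Omega$ to $B$ is
\begin{equation}
G^B(y)=V^B(y)-V^\Omega(y).
\end{equation}
A difference of convex functions can in general peak anywhere. The next lemma shows that this one peaks at an endpoint.

\begin{lemma}\label{lem:gap}
Let Assumptions~\ref{as:cost} and~\ref{as:indep} hold. For every box $B$, each component of $X^B$ is nondecreasing, and $\|X^B(y)-X^B(y')\|_1=|y-y'|$. Moreover,
\begin{equation}
G^B(y)\le\max\{G^B(y_1),G^B(y_2)\}\quad\text{whenever }\one\alpha\le y_1\le y\le y_2\le\one\beta.
\end{equation}
\end{lemma}
\begin{proof}
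See Appendix C.
\end{proof}

\subsection{Problem Reformulations}
A lower bound is strongest when it is proved for a weak notion of delivery. We therefore start from a minimal requirement.

\begin{definition}
Let $T>0$ and $\varepsilon\ge0$. A trajectory $x$ is $(T,\varepsilon)$-compliant at time $t\ge T$ if, in case $\omega$ is constant on $[t-T,t]$,
\begin{equation}\label{comply}
\one x(t)=d(\omega(t)),\qquad F(x(t),\omega(t))\le F(x^\star(t),\omega(t))+\varepsilon.
\end{equation}
\end{definition}

For $\varepsilon=0$, (\ref{comply}) is the condition $x(t)=x^\star(t)$ of TOT-1 and TOT-2. Our algorithm will also obey a bound that applies to every signal. It is expressed through $d_{\min}(t)$ and $d_{\max}(t)$, the infimum and supremum of $d(\omega(s))$ over $s\in[t-T,t]$. Such window bounds are in the spirit of NESO's performance monitoring \cite{neso}, although we do not model its contractual details.

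Under Assumption~\ref{as:indep}, achievability will be decided by the following static problem.

\begin{optimization}{Problem: FVO-2}
\begin{align*}
\varepsilon^\star(T)=\min_{a,b\in\Omega,\ \varepsilon\in\mathbb R}\ &\varepsilon\\
\text{s.t. }&\one a=d_-,\quad F(a)\le V^\Omega(d_-)+\varepsilon,\\
&\one b=d_+,\quad F(b)\le V^\Omega(d_+)+\varepsilon,\\
&\theta(a,b)\le T,\quad\theta(b,a)\le T.
\end{align*}
\end{optimization}

We set $\varepsilon^\star(T)=\infty$ if the problem is infeasible. By Lemma~\ref{lem:reach}, the problem is convex, and its minimum is attained when it is feasible. The last two constraints are linear in the ramp model and, by (\ref{lagreach}), in the lag model.

\section{Algorithmic Design}
\subsection{Algorithm for the Optimal Trade-Off}
\begin{optimization}{Algorithm 1}
\begin{enumerate}
\item Offline, find an optimal pair $(a,b)$ of Problem FVO-2.
\item Set $\alpha_i=\min\{a_i,b_i\}$, $\beta_i=\max\{a_i,b_i\}$, and $B=[\alpha,\beta]$. Give asset $i$ the curve $X_i^B$.
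\item Online, asset $i$ applies (\ref{relay}) with $z_i(t)=X_i^B(d(\omega(t)))$.
\end{enumerate}
\end{optimization}

Online, each asset uses only its own output and the present frequency. In contrast with \cite{xu}, the optimization is done in advance, and it is repeated when the contract or the baselines change. For quadratic costs, the curves are piecewise linear with at most $2n$ breakpoints.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:speed}--\ref{as:indep} hold, and let $T>0$ and $\varepsilon\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every smooth signal, some admissible trajectory, which may be chosen with knowledge of the whole signal, is $(T,\varepsilon)$-compliant at all sufficiently large times.
\item[(ii)] $\varepsilon^\star(T)\le\varepsilon$.
\item[(iii)] Problem FVO-2 is feasible, and for every signal and every $x(0)\in B$, Algorithm 1 is $(T,\varepsilon)$-compliant at all $t\ge T$.
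\end{enumerate}
When these hold, Algorithm 1 also satisfies, for every signal, every $x(0)\in B$, and every $t\ge T$,
\begin{equation}\label{window}
X^B(d_{\min}(t))\le x(t)\le X^B(d_{\max}(t)),\quad\text{and hence}\quad d_{\min}(t)\le\one x(t)\le d_{\max}(t).
\end{equation}
If $z$ is admissible on $[t-T,t]$, then $x(t)=z(t)$, and (\ref{comply}) holds even if the frequency varies.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\textbf{(i) implies (ii):} Choose $\omega_\pm\in\mathcal W$ with $d(\omega_\pm)=d_\pm$, and fix $\delta>0$. Take a smooth signal of period $2(T+\delta)$ with
\begin{equation}\label{test}
\omega=\omega_-\text{ on }[0,T],\qquad\omega=\omega_+\text{ on }[T+\delta,\,2T+\delta].
\end{equation}
Let $x$ be the trajectory given by (i), and sample it at the ends of the constant pieces:
\[
a^k=x\big(T+2k(T+\delta)\big),\qquad b^k=x\big(T+(2k+1)(T+\delta)\big).
\]
The sets $\mathcal S_\pm=\{x\in\Omega:\one x=d_\pm,\ F(x)\le V^\Omega(d_\pm)+\varepsilon\}$ are convex and compact. By compliance, there is $k_0$ such that $a^k\in\mathcal S_-$ and $b^k\in\mathcal S_+$ for $k\ge k_0$. By Lemma~\ref{lem:reach}, both $(a^k,b^k)$ and $(b^k,a^{k+1})$ belong to $\mathcal R_{T+\delta}$.

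Let $\bar a^N$ and $\bar b^N$ be the averages of $a^k$ and $b^k$ over $k_0\le k<k_0+N$. Convexity gives $\bar a^N\in\mathcal S_-$, $\bar b^N\in\mathcal S_+$, and
\[
(\bar a^N,\bar b^N)\in\mathcal R_{T+\delta},\qquad
\Big(\bar b^N,\ \bar a^N+\frac{a^{k_0+N}-a^{k_0}}{N}\Big)\in\mathcal R_{T+\delta}.
\]
The fraction tends to zero because $\Omega$ is bounded. Passing to a convergent subsequence shows that the compact set
\[
\mathcal K_\delta=\{(a,b)\in\mathcal S_-\times\mathcal S_+:\ (a,b)\in\mathcal R_{T+\delta},\ (b,a)\in\mathcal R_{T+\delta}\}
\]
is nonempty. These sets decrease as $\delta\downarrow0$, so they have a common point $(a,b)$. The triple $(a,b,\varepsilon)$ is feasible for Problem FVO-2.

\textbf{(ii) implies (iii):} The endpoints of $[\alpha_i,\beta_i]$ are $a_i$ and $b_i$, so
\[
T_c(B)=\max\{\theta(a,b),\theta(b,a)\}\le T.
\]
Since $a,b\in B$, the curve $X^B$ is defined on $[d_-,d_+]$, and $G^B(d_\pm)\le\varepsilon$. Lemma~\ref{lem:gap} then gives
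\begin{equation}\label{allgap}
F(X^B(y))\le V^\Omega(y)+\varepsilon\quad\text{for all }y\in[d_-,d_+].
\end{equation}
Let $x(0)\in B$ and $t\ge T$, so that $x(t-T)\in B$. The constant trajectories $X^B(d_{\min}(t))$ and $X^B(d_{\max}(t))$ are admissible. As $X^B$ is nondecreasing, they bound $z$ from below and above on $[t-T,t]$. Lemma~\ref{lem:relay} with $s=t-T$ yields (\ref{window}). The same lemma gives $x(t)=z(t)$ when $z$ is admissible on $[t-T,t]$, and then (\ref{comply}) follows from (\ref{allgap}). This applies in particular when $\omega$ is constant on $[t-T,t]$, which proves (iii).
\end{proof}

\begin{remark}
An arbitrary $x(0)\in\Omega$ is brought into $B$ by time $T_0(B)$, by Lemma~\ref{lem:relay} with $\zeta\equiv\alpha$ and $\zeta\equiv\beta$. The guarantees of Theorem~\ref{thm:main} then hold for $t\ge T_0(B)+T$. The time $T_0(B)$ is finite unless some $[\alpha_i,\beta_i]$ consists of a single endpoint of $\Omega_i$.
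\end{remark}

\begin{remark}\label{rem:rocof}
Suppose compliance is required only for Lipschitz signals with $|\dot\omega|\le\rho$. In (\ref{test}), use linear transitions of duration $\delta=|\omega_+-\omega_-|/\rho$. The proof shows that $\mathcal K_\delta\neq\emptyset$, so $\varepsilon^\star(T+\delta)\le\varepsilon$. On this smaller class of signals, the least deadline met by Algorithm 1 at gap $\varepsilon$ therefore exceeds that of any controller by at most $|\omega_+-\omega_-|/\rho$.
\end{remark}

For lagged assets, the least feasible deadline is explicit. Write $\Omega_i=[m_i-c_i,m_i+c_i]$, number the assets so that $\tau_1\ge\dots\ge\tau_n$, and put
\begin{equation}
C=\frac{d_+-d_-}{2},\qquad c_0=\Big|\frac{d_++d_-}{2}-\sum_im_i\Big|,\qquad
\hat c_i=\mathcal P_{[0,c_i]}\Big(\sum_{j=1}^ic_j-c_0\Big).
\end{equation}
Thus $\hat c_i$ is what remains of $c_i$ after the offset $c_0$ has been assigned to the slowest assets first.

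\begin{corollary}\label{cor:tanh}
In the lag model under Assumptions~\ref{as:cost}--\ref{as:indep}, the statements of Theorem~\ref{thm:main} hold for some $\varepsilon$ if and only if $T\ge T^\star$, where $T^\star$ is the unique solution of
\begin{equation}\label{tanh}
\sum_{i=1}^n\hat c_i\tanh\frac{T^\star}{2\tau_i}=C.
\end{equation}
\end{corollary}

\begin{proof}
We must decide when Problem FVO-2 is feasible. Put $p_i=(a_i+b_i)/2-m_i$, $g_i=(b_i-a_i)/2$, and $s_i=(1-q_i)/(1+q_i)=\tanh(T/2\tau_i)$. By (\ref{lagreach}), the travel constraints read $|(1-q_i)p_i\pm(1+q_i)g_i|\le(1-q_i)c_i$, that is,
\[
|g_i|\le s_i(c_i-|p_i|).
\]
This already implies $a,b\in\Omega$. The equality constraints say that $\sum_ig_i=C$ and fix $\sum_ip_i$ at a number of absolute value $c_0$. Feasibility thus means that the maximum of $\sum_is_i(c_i-|p_i|)$, over such $p$ with $|p_i|\le c_i$, is at least $C$.

Assumption~\ref{as:slater} says that $C+c_0<\sum_ic_i$. Every such $p$ has $\sum_i|p_i|\ge c_0$, and $s_1\le\dots\le s_n$. The maximum is therefore attained with all $p_i$ of one sign and $|p_i|=c_i-\hat c_i$. Its value $\sum_i\hat c_is_i$ increases continuously and strictly with $T$, from $0$ to $\sum_ic_i-c_0>C$.
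\end{proof}

\subsection{Algorithm for Problems TOT-1 and TOT-2}
We now allow frequency-dependent costs and ask for $x=x^\star$ exactly. Let $B^\star=[\alpha^\star,\beta^\star]$ be the smallest box that contains $X^\star(\mathcal W)$.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:speed}--\ref{as:slater} hold, and apply (\ref{relay}) with $z=x^\star$. Let $T>0$.
\begin{enumerate}
\item[(a)] If $T\ge T_0(B^\star)$, then from every $x(0)\in\Omega$ we have $x(t)=x^\star(t)$ at each $t\ge T$ such that $x^\star$ is admissible on $[t-T,t]$. If $T<T_0(B^\star)$, there are a constant signal and an initial state from which no admissible trajectory reaches $x^\star$ by time $T$.
\item[(b)] If $T\ge T_c(B^\star)$, the same tracking property holds from every $x(0)\in B^\star$. If $T<T_c(B^\star)$, there is a smooth signal for which no admissible trajectory is $(T,0)$-compliant at all large times.
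\item[(c)] In the lag model, $T_c(B^\star)=T_0(B^\star)=\infty$ if some $X_i^\star$ is nonconstant and takes a value in $\partial\Omega_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both tracking statements are Lemma~\ref{lem:relay} with $B=B^\star$.

If $T<T_0(B^\star)$, then, up to symmetry, $\theta_i(\xl_i,\beta_i^\star)>T$ for some $i$. Start at $\xl$ and hold the frequency at a value where $X_i^\star=\beta_i^\star$. By Lemma~\ref{lem:reach}, $x^\star$ cannot be reached by time $T$.

If $T<T_c(B^\star)$, choose $i$ and $\delta>0$ such that $\theta_i(\alpha_i^\star,\beta_i^\star)$ or $\theta_i(\beta_i^\star,\alpha_i^\star)$ exceeds $T+\delta$. Use the signal (\ref{test}), with $\omega_-$ and $\omega_+$ replaced by frequencies at which $X_i^\star$ equals $\alpha_i^\star$ and $\beta_i^\star$. Compliance with $\varepsilon=0$ would force $x_i$ to travel between these values in time $T+\delta$ in both directions, contrary to Lemma~\ref{lem:reach}.

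For (c), suppose by symmetry that $\alpha_i^\star<\beta_i^\star=\xu_i$. Then $\theta_i(\alpha_i^\star,\beta_i^\star)=\int_{\alpha_i^\star}^{\xu_i}\tau_i\,d\xi/(\xu_i-\xi)=\infty$. Finally, $T_0(B)\ge T_c(B)$ for every box.
\end{proof}

Admissibility of $x^\star$ is necessary on any interval on which $x=x^\star$. In Problem TOT-1, where the designer chooses $R_i$, Theorem~\ref{thm:exact}(a) meets a deadline $T$ as soon as $x_i^\star$ is $R_i$-Lipschitz and $R_i\ge(\xu_i-\xl_i)/T$ for all $i$. In the lag model, the least time from arbitrary initial states is
\[
T_0(B^\star)=\max_i\ \tau_i\ln\frac{\xu_i-\xl_i}{\min\{\xu_i-\beta_i^\star,\ \alpha_i^\star-\xl_i\}}.
\]

\begin{remark}
We do not use \cite[Theorems 2 and 3]{xu}. The first does not hold as stated for the Filippov solutions adopted there. In the notation of \cite{xu}, take $n=1$, $f_1=x_1^2/2$, $\Omega_1=[-1,1]$, a constant frequency with zero requirement, and $\kappa_x=\kappa_\lambda=\gamma_3=1$. Then $x_1(t)=-\lambda(t)=e^{-t}/2$ has zero stationarity error and satisfies $\dot\lambda=x_1$ and $|\dot x_1|=|\dot\lambda|\le\gamma_3$. It is a sliding solution that meets the gain condition, yet it never reaches $x_1^\star=0$.
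\end{remark}

In \cite{xu}, the input is itself an integrator state, $\dot r_i=u_i$. All our lower bounds remain valid under this restriction. The next result gives matching constructions with absolutely continuous inputs, whose initial values are set by the control law. Part (a) adapts Posicast compensation \cite{smith}.

\begin{proposition}\label{prop:cont}
Consider the lag model, $T>0$, and a locally Lipschitz reference $z$ with values in a box $B$.
\begin{enumerate}
\item[(a)] Let $T\ge T_c(B)$ and $x(0)=z(0)$, and put $z(t)=z(0)$ for $t<0$. The input
\[
r_i(t)=\frac{z_i(t)-q_iz_i(t-T)}{1-q_i}
\]
is locally Lipschitz, lies in $\Omega_i$, and keeps $x_i(t)$ between the minimum and maximum of $z_i$ on $[t-T,t]$.
\item[(b)] Let $T>T_0(B)$, and let $w_i=z_i+\tau_i\dot z_i$ be locally absolutely continuous with values in $\Omega_i$. Put $\eta_i=z_i-x_i$, and let $\hat x_i=\xu_i$ if $\eta_i\ge0$ and $\hat x_i=\xl_i$ otherwise. For all $\gamma$ above a threshold independent of $z$ and $x(0)\in\Omega$, the input
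\[
r_i=w_i+\min\{1,\gamma|\eta_i|^{1/2}\}\,(\hat x_i-w_i)
\]
is locally absolutely continuous in time, lies in $\Omega_i$, and gives $x=z$ and $r=w$ for $t\ge T$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

With the reference of Algorithm 1, part (a) gives compliance and (\ref{window}) for all locally Lipschitz signals. The trade-off $\varepsilon^\star(T)$ is therefore the same in the model of \cite{xu}. With $z=x^\star$, part (b) solves Problem TOT-2 within any time greater than $T_0(B^\star)$, provided each $x_i^\star+\tau_i\dot x_i^\star$ is an input allowed in that model.

\subsection{Algorithm for Exact Delivery Through Saturation}
Theorem~\ref{thm:exact}(c) rules out exact optimality when lagged assets saturate. Exact delivery at every instant remains possible if the requirement is rate-limited. Call a signal \emph{$L$-regular} if $t\mapsto d(\omega(t))$ is $L$-Lipschitz, where $L>0$. Put $\tau=\max_i\tau_i$ and $\ell=\tau L$, and consider the headroom condition
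\begin{equation}\label{head}
\Dl+\ell\le d_-,\qquad d_+\le\Du-\ell.
\end{equation}
For $y\in[\Dl+\ell,\Du-\ell]$, define
\begin{align}
Z^+(y)&=\frac1\ell\int_y^{\Du-\ell}e^{-(s-y)/\ell}X^\Omega(s)\,ds+e^{-(\Du-\ell-y)/\ell}\,\xu,\label{Zp}\\
Z^-(y)&=\frac1\ell\int_{\Dl+\ell}^ye^{-(y-s)/\ell}X^\Omega(s)\,ds+e^{-(y-\Dl-\ell)/\ell}\,\xl,\label{Zm}
\end{align}
and $Z=(Z^++Z^-)/2$. \emph{Algorithm 2} is the relay (\ref{relay}) with $z(t)=Z(d(\omega(t)))$.

\begin{theorem}\label{thm:rate}
Consider the lag model under Assumptions~\ref{as:cost}--\ref{as:indep}.
\begin{enumerate}
\item[(a)] Let (\ref{head}) hold. For every $L$-regular signal, every $x(0)\in\Omega$, and all $t\ge(\Du-\Dl)/L$, Algorithm 2 gives
\[
\one x(t)=d(\omega(t)),\qquad\|x(t)-x^\star(t)\|_1\le\tau L.
\]
If $V^\Omega$ has an $M$-Lipschitz derivative on $(\Dl,\Du)$, then also $F(x(t))-F(x^\star(t))\le M\tau^2L^2$. If $x(0)=z(0)$, these statements hold for all $t\ge0$.
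\item[(b)] If all $\tau_i$ are equal and (\ref{head}) fails, there is an $L$-regular signal that no admissible trajectory delivers exactly at all large times.
\item[(c)] If $X_i^\Omega(y_0)=\xu_i$ and $[y_0-\tau_iL,y_0]\subseteq[d_-,d_+]$, there is an $L$-regular signal for which every admissible trajectory satisfies
\[
\limsup_{t\to\infty}|x_i(t)-x_i^\star(t)|\ge\frac{\xu_i-X_i^\Omega(y_0-\tau_iL)}{1+e}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Accuracy of the reference:} Fix $y$, and let $\xi$ be an exponential random variable with mean $\ell$. Let $Y^+=y+\xi$ if $y+\xi<\Du-\ell$, and $Y^+=\Du$ otherwise. By memorylessness, $\Du$ is the conditional mean of $y+\xi$ on the second event. Hence
\[
Y^+\ge y,\qquad\mathbb EY^+=y+\ell,\qquad\mathbb E(Y^+-y)^2\le\mathbb E\xi^2=2\ell^2.
\]
Define $Y^-$ symmetrically, and let $Y$ be $Y^+$ or $Y^-$ according to an independent fair coin. Since $X^\Omega(\Du)=\xu$ and $X^\Omega(\Dl)=\xl$, we have $Z^\pm(y)=\mathbb EX^\Omega(Y^\pm)\in\Omega$ and $Z(y)=\mathbb EX^\Omega(Y)$. It follows that $\one Z(y)=\mathbb EY=y$. By Lemma~\ref{lem:gap},
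\[
\|Z(y)-X^\Omega(y)\|_1\le\mathbb E|Y-y|=\ell.
\]
Under the smoothness hypothesis, Jensen's inequality and $\mathbb EY=y$ give
\[
F(Z(y))\le\mathbb EV^\Omega(Y)\le V^\Omega(y)+\tfrac M2\,\mathbb E(Y-y)^2\le V^\Omega(y)+M\ell^2.
\]

\textbf{Admissibility:} Differentiating (\ref{Zp}) and (\ref{Zm}) gives $\ell(Z^+)'=Z^+-X^\Omega$ and $\ell(Z^-)'=X^\Omega-Z^-$. Hence $\ell Z'=(Z^+-Z^-)/2$. With $y(t)=d(\omega(t))$, for almost every $t$,
\[
z_i+\tau_i\dot z_i=\frac{Z_i^++Z_i^-}{2}+\frac{\tau_i\dot y}{\ell}\cdot\frac{Z_i^+-Z_i^-}{2}.
\]
As $|\tau_i\dot y|\le\ell$, this is a convex combination of $Z_i^+$ and $Z_i^-$, so it lies in $\Omega_i$. Thus $z$ is admissible and is itself a solution of (\ref{relay}). By uniqueness, $x(0)=z(0)$ implies $x\equiv z$.

\textbf{Convergence time:} The last terms of (\ref{Zp}) and (\ref{Zm}) show that $Z_i$ keeps a distance of at least $\frac12e^{-(\Du-\Dl-2\ell)/\ell}(\xu_i-\xl_i)$ from each endpoint of $\Omega_i$. The smallest box $B$ containing the range of $Z$ therefore has
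\[
T_0(B)\le\tau\Big(\ln2+\frac{\Du-\Dl}{\ell}-2\Big)<\frac{\Du-\Dl}{L}.
\]
Lemma~\ref{lem:relay} completes the proof of (a).

\textbf{Lower bounds:} Let $y(t)$ be the triangular wave between $d_-$ and $d_+$ with slopes $\pm L$. It is the requirement of the signal $\omega(t)=\min\{\omega'\in\mathcal W:d(\omega')=y(t)\}$. If the lags are equal and $\one x=y$ at all large times, then $y+\tau\dot y=\one r\in[\Dl,\Du]$ at almost all large times. Letting $t$ approach a peak and a trough from the left gives (\ref{head}), which proves (b).

For (c), let $t$ be any time at which a rising edge reaches $y_0$. Let $\eta$ be the larger of the errors $|x_i-x_i^\star|$ at $t-\tau_i$ and at $t$. From (\ref{lag}),
\[
\eta\ge\xu_i-x_i(t)\ge e^{-1}\big(\xu_i-x_i(t-\tau_i)\big)\ge e^{-1}\big(\xu_i-X_i^\Omega(y_0-\tau_iL)-\eta\big).
\]
Solving for $\eta$ gives the bound, and such a time occurs in every period.
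\end{proof}

\begin{remark}
The smoothness hypothesis in (a) holds if each $f_i'$ is $M$-Lipschitz and the intervals $f_i'(\Omega_i)$ have a connected union. Indeed, the function $S^\Omega$ of Appendix C then increases at rate at least $1/M$ on that union. For quadratic costs, suppose asset $i$ first reaches $\xu_i$ at $y_0\in(d_-,d_+]$, with left slope $\kappa>0$. For small $L$, the bound in (c) equals $\kappa\tau_iL/(1+e)$. By strong convexity, a trajectory that delivers exactly then has a worst-case cost gap of order at least $L^2$. Both orders in (a) are thus optimal for such an ARU as $L\to0$.
\end{remark}

\section{Case Study}
We evaluate the formulas on the six lagged batteries of \cite[Table I]{xu}; no simulation is involved. That table lists only upper power limits, and we take the lower limits to be their negatives. The costs are $f_i=k_ix_i^2+x_i$, and $d_\pm=\pm50$~MW.

\begin{table}[h]
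\centering
\caption{Asset data, and a pair $(a,b)$ feasible for Problem FVO-2 with $T=1$~s. Powers are in MW.}
\begin{tabular}{|c|rrrrrr|}
\hline
$i$&1&2&3&4&5&6\\\hline
$k_i$&2.0&3.2&3.0&2.4&4.0&5.0\\
$\tau_i$ (s)&0.05&0.16&0.12&0.20&0.08&0.15\\
$\xl_i$&$-14.1$&$-9.4$&$-7.3$&$-13.0$&$-12.3$&$-14.7$\\
$\xu_i$&3.5&6.0&11.3&21.6&17.7&1.3\\\hline
$a_i$&$-12.72$&$-7.95$&$-7.29$&$-10.60$&$-6.36$&$-5.08$\\
$b_i$&3.49&5.97&11.29&17.48&10.48&1.29\\\hline
\end{tabular}
\end{table}

The optimal output of asset 6 reaches its upper limit at a requirement of about 13.1~MW. By Theorem~\ref{thm:exact}, no controller can guarantee exact optimality over the contracted range within any finite deadline. This includes the value 0.785~s computed in \cite{xu}.

Delivery alone can be much faster. The offset $c_0=4.7$~MW is assigned to the slowest battery, asset 4. The left side of (\ref{tanh}) is then about 49.40 at 0.28~s and 50.07 at 0.29~s, so $0.28<T^\star<0.29$~s.

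For the 1~s deadline, the tabulated pair has largest travel time $0.16\ln(13.95/0.03)<0.99$~s. Its gaps are about 0.07 at $-50$~MW and 2.93 at $50$~MW. Hence $0<\varepsilon^\star(1)<2.94$, which is less than 0.17\% of $V^\Omega(50)\approx1748.8$. Finally, $\Du=61.4$~MW and $\Dl=-70.8$~MW, so Theorem~\ref{thm:rate} gives exact delivery for rates up to $L=57$~MW/s.

\section{Conclusions}
For first-order assets with fixed strictly convex costs and an unrestricted rate of change of frequency, the achievable delivery times and optimality gaps are exactly those allowed by Problem FVO-2. Tightened limits and local relays attain all of them, and neither memory nor preview enlarges the set. We also obtained the least time for exact tracking with frequency-dependent costs, and exact delivery through saturation for lagged assets under a rate bound and a headroom condition. Two cases are left open: the trade-off for frequency-dependent costs at $\varepsilon>0$, and the exact trade-off under a bound on $|\dot\omega|$, which Remark~\ref{rem:rocof} determines only up to an additive term.

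\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:reach}}
The assets are independent, so consider one asset and drop its index. By symmetry, let $a<b$. Suppose an admissible $x$ leads from $a$ to $b$ in time $T$. For $b'\in(a,b)$, the function $v^+$ has a positive minimum on $[a,b']$. Hence $t\mapsto\theta(a,\mathcal P_{[a,b']}(x(t)))$ is absolutely continuous, and by (\ref{speed}) its derivative is at most 1 almost everywhere. Thus $\theta(a,b')\le T$, and $b'\uparrow b$ gives $\theta(a,b)\le T$. Conversely, if $\theta(a,b)\le T$, move at speed $v^+$ until $b$ is reached, and then rest.

Since $v_i^\pm$ are concave, convex combinations of admissible trajectories are admissible. Hence $\mathcal R_T$ is convex. Writing $\chi$ for the indicator of a condition, we have
\[
\theta_i(a_i,b_i)=\int_{\xl_i}^{\xu_i}\Big(\frac{\chi(a_i<\xi<b_i)}{v_i^+(\xi)}+\frac{\chi(b_i<\xi<a_i)}{v_i^-(\xi)}\Big)d\xi.
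\]
The integrand is lower semicontinuous in $(a_i,b_i)$, and by Fatou's lemma so is $\theta_i$. Thus $\mathcal R_T$ is closed in the compact set $\Omega\times\Omega$.

\subsection{Proof of Lemma~\ref{lem:relay}}
Again consider one asset. Extend $v^\pm$ continuously by constants outside $\Omega$, and let $K$ be a Lipschitz constant for both.

\textbf{Existence:} The right side of (\ref{relay}) is bounded, has nonempty compact convex values, is measurable in $t$, and is upper semicontinuous in $x$. Every such inclusion has an absolutely continuous solution on $[0,\infty)$ from each initial point \cite[\S7]{filippov}. Since $\dot x\le0$ when $x>\beta$ and $\dot x\ge0$ when $x<\alpha$, both $B$ and $\Omega$ are forward invariant. The solution is therefore admissible.

\textbf{Uniqueness:} Let $x$ and $\zeta$ be solutions. Where $\zeta>x$, either $x<z$ or $\zeta>z$. In the first case, $\dot\zeta-\dot x\le v^+(\zeta)-v^+(x)$. In the second, $\dot\zeta-\dot x\le v^-(x)-v^-(\zeta)$. In both cases,
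\begin{equation}\label{gron}
\dot\zeta-\dot x\le K(\zeta-x)\quad\text{almost everywhere on }\{\zeta>x\}.
\end{equation}
By Gronwall's inequality, $\zeta\le x$ persists once it holds. Exchanging $x$ and $\zeta$ gives uniqueness.

\textbf{Comparison:} Now let $\zeta$ be as in the statement, with $\zeta\le z$ on $[s,t]$. Where $\zeta>x$ we have $x<z$, so (\ref{gron}) holds again. If $\zeta(t)>x(t)$, it follows that $x<\zeta\le z$ on all of $[s,t]$. Then $\dot x=v^+(x)>0$ there, and $\theta(x(s),x(t))=t-s$. Since $x(t)<\zeta(t)\le\beta$, we obtain
\[
t-s<\theta(x(s),\beta).
\]
The right side is at most $T_0(B)$, and at most $T_c(B)$ if $x(s)\in B$. This contradicts the hypothesis on $t-s$. The case $\zeta\ge z$ is symmetric, and $\zeta=z$ gives the last assertion.

\subsection{Proof of Lemma~\ref{lem:gap}}
\textbf{Part I:} We first recall the multiplier description of the optimum. Each $f_i$ is finite and convex on $\mathbb R$, hence Lipschitz on $\Omega_i$. Let $\Lambda$ exceed all these Lipschitz constants. For $|\lambda|\le\Lambda$, let $\xi_i(\lambda)$ minimize $f_i(x_i)-\lambda x_i$ over $\Omega_i$. By strict convexity, $\xi_i$ is well defined, continuous, and nondecreasing, and it runs from $\xl_i$ to $\xu_i$. The minimizer over $[\alpha_i,\beta_i]$ is $\mathcal P_{[\alpha_i,\beta_i]}(\xi_i(\lambda))$. Define
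\[
S^B(\lambda)=\one\mathcal P_B(\xi(\lambda)),\qquad
\lambda^B(y)=\min\{\lambda\in[-\Lambda,\Lambda]:S^B(\lambda)=y\}.
\]
Both functions are nondecreasing. The point $\mathcal P_B(\xi(\lambda^B(y)))$ minimizes $F(x)-\lambda^B(y)\one x$ over $B$, and its components sum to $y$. It therefore equals $X^B(y)$, and
\[
V^B(y')\ge V^B(y)+\lambda^B(y)(y'-y)\quad\text{for all }y,y'\in[\one\alpha,\one\beta].
\]
Thus $X^B$ is nondecreasing, which gives the identity for the $1$-norm. Also, $V^B$ is Lipschitz, with derivative $\lambda^B$ almost everywhere. The same applies to $\Omega$. Hence $G^B$ is Lipschitz, with derivative $\lambda^B-\lambda^\Omega$ almost everywhere.

\textbf{Part II:} The function
\[
H(\lambda)=S^\Omega(\lambda)-S^B(\lambda)=\sum_i\big(\xi_i(\lambda)-\mathcal P_{[\alpha_i,\beta_i]}(\xi_i(\lambda))\big)
\]
is nondecreasing, because $s\mapsto s-\mathcal P_{[\alpha_i,\beta_i]}(s)$ and $\xi_i$ are. Suppose that $\lambda^B(y)>\lambda^\Omega(y)$ for some $y$. By minimality of $\lambda^B(y)$,
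\[
S^B(\lambda^\Omega(y))<y=S^\Omega(\lambda^\Omega(y)),
\]
so $H(\lambda^\Omega(y))>0$. For any $y'\ge y$ we have $\lambda^B(y')>\lambda^\Omega(y)$, and hence $H(\lambda^B(y'))>0$. This means that $S^\Omega(\lambda^B(y'))>y'$, and so $\lambda^B(y')>\lambda^\Omega(y')$.

Once $\lambda^B-\lambda^\Omega$ is positive, it therefore stays positive. Consequently $G^B$ is nonincreasing up to some point and nondecreasing afterward. Its maximum over any interval is attained at an endpoint.

\subsection{Proof of Proposition~\ref{prop:cont}}
We drop the index $i$, so $\tau$ now denotes the lag of the asset considered.

\textbf{Part (a):} Since $z(t-T)$ and $z(t)$ lie in $B$, the travel time from the first to the second is at most $T$. Hence $r(t)\in\Omega$ by (\ref{lagreach}), and $r$ is locally Lipschitz because $z$ is. Differentiation shows that
\[
x(t)=\frac{1}{\tau(1-q)}\int_{t-T}^te^{-(t-s)/\tau}z(s)\,ds
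\]
solves (\ref{lag}) with $x(0)=z(0)$. The weights in this integral are positive and have total mass one.

\textbf{Part (b):} The input is a convex combination of $w$ and an endpoint of $\Omega$. The error obeys
\[
\tau\dot\eta=-\eta-\min\{1,\gamma|\eta|^{1/2}\}(\hat x-w).
\]
The right side is continuous, is nonincreasing in $\eta$, and vanishes at $\eta=0$. Thus the solution is unique forward in time, $|\eta|$ is nonincreasing, and $\eta$ stays at zero once it arrives. An absolutely continuous function of a monotone absolutely continuous function is absolutely continuous. Hence $|\eta|^{1/2}$ and $r$ are locally absolutely continuous.

Suppose that $\eta>0$ on $[0,T]$; the other sign is symmetric. Put $E=e^{t/\tau}\eta$ and $\gamma_1=\gamma e^{-T/2\tau}$. On $[0,T]$,
\[
\frac{\dot E}{\min\{1,\gamma_1\sqrt E\}}\le-\frac{e^{t/\tau}(\xu-w)}{\tau}=-\frac{d}{dt}\big[e^{t/\tau}(\xu-z)\big].
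\]
Moreover, $\int_0^{E_0}dE/\min\{1,\gamma_1\sqrt E\}\le E_0+\gamma_1^{-2}$ for every $E_0\ge0$. Integrating over $[0,T]$ and using $E(0)=z(0)-x(0)$, we obtain
\[
\xu-z(T)\le e^{-T/\tau}(\xu-x(0))+\gamma^{-2}\le e^{-T/\tau}(\xu-\xl)+\gamma^{-2}.
\]
On the other hand, $\xu-z(T)\ge\xu-\beta\ge e^{-T_0(B)/\tau}(\xu-\xl)$. These inequalities are incompatible when $\gamma^{-2}<(e^{-T_0(B)/\tau}-e^{-T/\tau})(\xu-\xl)$. For such $\gamma$, we have $\eta=0$ and $r=w$ from time $T$ onward.

\end{document}
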